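# Distributed Parameter Estimation with Complementary Sensors in Time-varying Digraphs: Exact Source Rates at High Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many bits sensors must generate to estimate a $d$-dimensional parameter together when none knows the regressors of the others. Each sensor holds a record of linear observations with Gaussian noise. The regressors of sensor $i$ span a subspace of dimension $c_i$, the $c_i$ sum to $d$, and the joint Gram matrix has a bounded condition number. Packets are flooded along an arbitrary known sequence of digraphs, and each bit is charged to the sensor that originates it. We give a linear program that describes all attainable combinations of cumulative bit budgets and accuracies, at all sensors and all steps. It is exact up to the centralized noise level and additive terms that do not depend on the accuracy. An explicit algorithm attains it, and the converse covers all algorithms. For example, if the noise permits $b$ correct binary digits, then reaching them in $R$ all-to-all steps takes
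$$\Big(d+\frac{d^2-\sum_i c_i^2}{R}\Big)b+O(1)$$
bits as $b\to\infty$. For overlapping subspaces, when the number of sensors divides $d$, we determine the worst-case value of this coefficient to within one step.

## 1 Introduction

Estimating a parameter from linear observations is a basic task in system identification and adaptive control. A single sensor succeeds when its regressors excite every direction. In a network it is enough that they do so jointly, a requirement known as cooperative excitation (Chen et al., 2014). Estimators built on it exchange either estimates, which are $d$ numbers (Xie and Guo, 2018), or estimates together with covariance matrices, which are of order $d^2$ numbers (Xie et al., 2021).

Yan and Ishii (2023) treat Gaussian noise and time-varying digraphs with messages of $d$ numbers. They use dynamic regressor extension and mixing (DREM; Aranovskiy et al., 2017), which stacks regressors into a square matrix and works with its determinant. Their Proposition 1 shows that their excitation condition requires, in every time window, one sensor whose own regressors span $\mathbb R^d$. Such a sensor could estimate the parameter alone and pass on the result. This leaves a basic question: what must be communicated when each sensor sees only part of the parameter, and how does the answer depend on the digraphs?

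Partial answers come from communication complexity. Tsitsiklis and Luo (1987) prove a bound of order $d\log(1/\varepsilon)$ bits for convex minimization to accuracy $\varepsilon$. Luo and Tsitsiklis (1993) obtain quadratic bounds for algebraic problems with smooth real-valued messages. Vempala et al. (2020) and Ghadiri et al. (2024) bound the total bits for linear systems and regression with a coordinator, up to constant or logarithmic factors. Lei et al. (2018) give sufficient data rates on a fixed graph. Arjevani and Shamir (2015) prove a bound of order $d^2$ bits for one round. For several rounds they restrict the algorithms, and they ask for bounds without that restriction.

Two other lines of work are related. Interactive source coding characterizes rates for long independent blocks through an optimization over auxiliary random variables (Kaspi, 1985; Ma and Ishwar, 2011). Trade-offs between memory and precision are known for a single streaming learner (Sharan et al., 2019; OpenAI, 2026). To our knowledge, the leading constant in the trade-off between bits, interaction and accuracy was not known for our problem, even for two sensors.

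We assume that the local subspaces are complementary, that the digraphs are known, and that forwarding a packet is free. Our contributions are as follows.

(1) We characterize the attainable cumulative bit budgets and accuracies at high resolution, separately for every sequence of digraphs (Theorem 3). No connectivity or balance is assumed. The underlying finite bounds have explicit gaps that do not grow with the accuracy (Theorems 1 and 2).

(2) We introduce a converse technique that loses nothing in the leading term from one step to the next. We resample the data of the other sensors and stack the resulting parameters into a square extended regressor. Its determinant links the uncertainty of one sensor to that of the others.

(3) We solve the trade-off in closed form in several cases. With $R$ all-to-all steps, cooperation adds $(d^2-\sum_i c_i^2)/R$ bits per digit of accuracy. This term vanishes exactly when one sensor is fully excited. Two sensors of rank $d/2$, sending packets the size of one estimate, need asymptotically $\sqrt{d/2}$ steps at high resolution. Sending their equations would take about $d/4$ steps.

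| Work | Excitation or data | Topology | Result |
|---|---|---|---|
| Yan and Ishii (2023) | A fully excited sensor in each window | Balanced, jointly connected digraphs | Convergence with real messages |
| Lei et al. (2018) | One equation per node | Fixed graph | Sufficient data rates |
| Arjevani and Shamir (2015) | Local quadratic costs | Broadcast | Unrestricted lower bound for one round |
| Vempala et al. (2020) | Integer linear systems | Coordinator or blackboard | Total bits up to logarithms |
| This paper | Complementary subspaces | Any known digraphs, free forwarding | Exact high-resolution region |

*Table 1. Comparison with earlier results.*

The algorithm is a form of iterative refinement (Wilkinson, 1963). The converse uses the rectangle property of protocols (Kushilevitz and Nisan, 1997). Its change of variables from an affine subspace to points on it is of Blaschke–Petkantschin type, as in Drury's (1984) work on the $k$-plane transform.

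Section 2 states the problem and Section 3 gives the algorithm. Section 4 proves the bounds and their consequences, Section 5 evaluates examples, and Section 6 concludes.

*Notations:* A prime denotes transposition, $|\cdot|$ the Euclidean norm, $\|\cdot\|$ the spectral norm, and $\sigma_{\min}$ the least singular value. We write $[x]_+=\max(x,0)$. Logarithms and the differential entropy $h(\cdot)$ are in base 2. The *slope* of an affine function $x\mapsto Gx+g$ is $G$.

## 2 Problem Formulation

### 2.1 Preliminaries on graph theory

Let $\mathcal G(k)=(\mathcal V,\mathcal E(k))$, $k=1,\dots,K$, be digraphs on $\mathcal V=\{1,\dots,n\}$, with $n\ge2$. In step $k$, each sensor $j$ first creates a packet $m_j(k)$. Then, for every $(j,i)\in\mathcal E(k)$, sensor $i$ receives all packets that $j$ holds at that moment. Packets thus travel one hop per step.

Let $\tau_{ij}(k)$ be the largest $s$ such that $i$ holds $m_j(s)$ at the end of step $k$, or zero if there is none. These numbers are the vector clocks of distributed computing (Mattern, 1989). They are nondecreasing in $k$, and $\tau_{ij}(k)\le\tau_{ii}(k)=k$.

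Call a set of packets *closed* if, together with $m_l(s)$, it contains all packets that $l$ held at the end of step $s-1$. By induction, the set held by a sensor is always closed. Hence $i$ holds exactly the first $\tau_{ij}(k)$ packets of $j$, and
$$\tau_{il}(k)=s\ge1\quad\Longrightarrow\quad \tau_{ij}(k)\ge\tau_{lj}(s-1).\tag{1}$$

### 2.2 Distributed parameter estimation problem

Before communication begins, sensor $i$ records deterministic regressors $\phi_i(t)\in\mathbb R^d$ and observations
$$y_i(t)=\theta'\phi_i(t)+w_i(t),\qquad t=1,\dots,T.$$
The noises are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma\ge0$. Put $S_i=\sum_t\phi_i(t)\phi_i(t)'$.

**Assumption 1.** For given $\omega>0$, $\kappa\ge3$ and integers $0\le c_i\le T$:

1. $|\theta|\le1$.
2. (Cooperative excitation) $\omega I\preceq\sum_iS_i\preceq\kappa\omega I$.
3. (Complementarity) $\operatorname{rank}S_i=c_i$ and $\sum_ic_i=d$.

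An *instance* is a choice of $\theta$ and regressors satisfying Assumption 1. All sensors know $\omega$, $\kappa$, the ranks and the digraphs. Each knows only its own regressors. Let $\mathcal V_+=\{i:c_i\ge1\}$.

**Definition 1 (Algorithm).** Each packet is a binary string. It is a measurable function of its originator's record, the packets that the originator holds, and shared randomness. Its length may depend on the packets held, but on nothing else. At the end of step $k$, sensor $i$ outputs an estimate $\hat\theta_i(k)$ from its record, the packets it then holds, and the shared randomness.

Memory and computation are unrestricted. Let $L_i(k)$ be the total length of $m_i(1),\dots,m_i(k)$, and define the worst-case error
$$e_i(k)=\sup_{\text{instances}}\big(\mathbb E|\hat\theta_i(k)-\theta|^2\big)^{1/2}.$$
The centralized least-squares estimate $\theta_{\rm LS}$ has root-mean-square error at most
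$$e_0=\sigma\sqrt{d/\omega}.$$

**Remark 1.** We charge a bit only to its originator. Our lower bounds therefore also apply when forwarding is charged, since a sensor can count everything it transmits as its own packet. With two sensors, or with complete digraphs, no forwarding occurs.

## 3 Estimation Algorithm Design

We first define the quantities that govern the trade-off, and then give an algorithm that realizes them.

### 3.1 Accuracy profiles

**Definition 2 (Profile).** A profile is a family $q=(q_i(k))$, for $i\in\mathcal V_+$ and $0\le k\le K$, that is nondecreasing in $k$ and has $q_i(0)=0$. For distinct $i,j\in\mathcal V_+$, put $t_{ij}(0)=0$ and
$$t_{ij}(k)=\max_{1\le s\le k}\big[q_i(s)-q_j(\tau_{ij}(s-1))\big]_+.\tag{2}$$
The *cost* to sensor $i\in\mathcal V_+$ and the *accuracy* at sensor $i\in\mathcal V$ are
$$F_i(k)=c_i\Big(q_i(k)+\sum_{j\in\mathcal V_+\setminus\{i\}}c_j\,t_{ij}(k)\Big),\qquad p_i(k)=\min_{j\in\mathcal V_+\setminus\{i\}}q_j(\tau_{ij}(k)).\tag{3}$$
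An empty minimum is $+\infty$, and $F_i=0$ for $i\notin\mathcal V_+$.

Informally, $q_i(k)$ is the number of digits to which sensor $i$ has described its equations near the solution. Along the $c_j$ directions that depend on sensor $j$, it knows the solution to only $q_j$ digits. It makes up the difference by describing the slope of its equations in those directions. Slope digits can be reused later, which explains the maximum in (2).

We add an index $0$ for constant terms. Put $\mathcal V_0=\mathcal V_+\cup\{0\}$, $c_0=1$, $t_{i0}(k)=q_i(k)$ and $t_{ii}(k)=0$.

**Lemma 1.** Let $i,l\in\mathcal V_+$ be distinct, $j\in\mathcal V_0$ and $k\ge1$.

1. We have $t_{ij}(k-1)\le t_{ij}(k)\le q_i(k)$. If $q_i(k)=q_i(k-1)$, then $t_{ij}(k)=t_{ij}(k-1)$.
2. If $\tau_{il}(k-1)=0$, then $t_{il}(s)=q_i(s)$ for all $s\le k$.
3. We have $t_{ij}(k)\le t_{il}(k)+t_{lj}(\tau_{il}(k-1))$.

*Proof.* Parts 1 and 2 follow from (2) and the monotonicity of $q$ and $\tau$. Part 3 is immediate for $j\in\{0,i,l\}$. For other $j$, fix $s\le k$, put $s'=\tau_{il}(s-1)$, and write
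$$q_i(s)-q_j(\tau_{ij}(s-1))=\big(q_i(s)-q_l(s')\big)+\big(q_l(s')-q_j(\tau_{ij}(s-1))\big).$$
The first term is at most $t_{il}(k)$. The second is nonpositive if $s'=0$, and is otherwise at most $t_{lj}(s')$ by (1). Finally, $s'\le\tau_{il}(k-1)$. ∎

### 3.2 The proposed algorithm

Sensor $i\in\mathcal V_+$ chooses a matrix $H_i\in\mathbb R^{c_i\times d}$ whose rows are an orthonormal basis of the range of $S_i$. It computes a local least-squares solution $\theta_i^{\rm loc}$ and projects $H_i\theta_i^{\rm loc}$ onto the ball of radius 3. Call the result $z_i$, and define
$$\ell_i(x)=H_ix-z_i,\qquad \ell_0(x)=1.$$
Since $S_i\preceq\kappa\omega H_i'H_i$, the stacked square matrix $H$ satisfies
$$H'H\succeq I/\kappa.\tag{4}$$
So the functions $\ell_i$, $i\in\mathcal V_+$, have a unique common zero $\theta^*$, and $|\theta^*|\le3\sqrt{d\kappa}$.

To *normalize* a vector-valued affine function is to multiply it on the left by the Gram–Schmidt matrix that makes the rows of its slope orthonormal. This matrix has norm $1/\sigma_{\min}(\text{slope})$. To *quantize* a number in $[-a,a]$ with $m$ bits is to report which of $2^m$ equal intervals contains it. The midpoint then has error at most $a2^{-m}$. Throughout, let
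$$\gamma=12+\lceil\log(d^4\kappa^2)\rceil .$$

Sensor $i$ publishes a sequence of affine functions $r_i^k:\mathbb R^d\to\mathbb R^{c_i}$ whose zero sets approximate that of $\ell_i$.

---

**Algorithm 1** (step $k$, for a given profile $q$). Each $i\in\mathcal V_+$ performs 0)–2). After the exchange, each $i\in\mathcal V$ performs 3).

**0) Initialization** (only for $k=1$). Quantize the entries of $H_i$ and $z_i$ in $[-3,3]$ with $\gamma$ bits each, and put these bits in $m_i(1)$. Normalize the resulting affine function to obtain $r_i^0$.

**1) Combination.** Let $\mathcal H=\{i\}\cup\{l\in\mathcal V_+:\tau_{il}(k-1)\ge1\}$. Form the *frame* $(r_l)_{l\in\mathcal V_0}$ as follows.

- Put $r_0=1$, and $r_l=r_l^{\tau_{il}(k-1)}$ for $l\in\mathcal H$.
- For the remaining $l$, take linear functions with $c_l$ rows each. These rows form an orthonormal basis, chosen by a fixed rule, of the orthogonal complement of the slopes in $\mathcal H$.

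Expand $\ell_i$ in the frame and divide by the coefficient of $r_i$. This gives matrices $\Lambda$ and $W_l$ with
$$\Lambda\ell_i=r_i+\sum_{l\in\mathcal V_0\setminus\{i\}}W_lr_l.\tag{5}$$

**2) Adaptation.** Let $\hat W_l$ result from quantizing each entry of $W_l$ in $[-2^{-t_{il}(k-1)},2^{-t_{il}(k-1)}]$ with $\lfloor t_{il}(k)-t_{il}(k-1)\rfloor+\gamma$ bits.

- (a) If $q_i(k)=q_i(k-1)$, send nothing further and put $r_i^k=r_i$.
- (b) Otherwise, if $t_{il}(k)=t_{il}(k-1)$ for all $l\in\mathcal V_+$, send $\hat W_0$ and put $r_i^k=r_i+\hat W_0$.
- (c) Otherwise, send all $\hat W_l$ and let $r_i^k$ be the normalization of $r_i+\sum_{l\ne i}\hat W_lr_l$.

**3) Estimation.** If $\tau_{il}(k)=0$ for some $l\in\mathcal V_+$, output $0$. Otherwise solve $r_l^{\tau_{il}(k)}(x)=0$ for $l\in\mathcal V_+\setminus\{i\}$, together with $\ell_i(x)=0$ if $i\in\mathcal V_+$. Output the projection of $x$ onto the unit ball.

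---

Since held sets are closed, every holder of $m_i(k)$ can rebuild the frame and decode $r_i^k$. Encoding or decoding a packet takes $O(d^3)$ operations on real numbers. Lemmas 2 and 3 show that all steps are well defined.

## 4 Performance Analysis

We first analyze Algorithm 1. We then show that every algorithm is governed by some profile, and draw the consequences.

### 4.1 Accuracy of Algorithm 1

By (4), every vector-valued affine function has a unique expansion $f=\sum_{j\in\mathcal V_0}E_j\ell_j$, in which $E_0=f(\theta^*)$. Define
$$\|f\|_*=\sum_{j\in\mathcal V_0}\|E_j\|,\qquad \|f\|_{i,k}=\sum_{j\in\mathcal V_0}2^{t_{ij}(k)}\|E_j\|.$$
The slope of $f$ has norm at most $\|f\|_*$. Conversely, (4) and the bound on $\theta^*$ give
$$\|x\mapsto Gx\|_*\le\|G\|\big(|\theta^*|+d\sqrt\kappa\big)\le4d\sqrt\kappa\,\|G\|.\tag{6}$$
For $s\in\{k-1,k\}$ and $l\in\mathcal V_+\setminus\{i\}$, Lemma 1 gives
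$$\|f\|_{i,s}\le2^{q_i(s)}\|f\|_*,\qquad \|f\|_{i,s}\le2^{t_{il}(s)}\|f\|_{l,\tau_{il}(k-1)}.\tag{7}$$

Put $\eta=1/(66d\kappa)$. Call $r_i^k$ *accurate* if its slope has orthonormal rows and $r_i^k=D\ell_i+f$, where $D$ is a matrix and $f=\sum_jE_j\ell_j$ satisfies
$$2^{q_i(k)}|E_0|\le\eta/2,\qquad \sum_{j\in\mathcal V_+}2^{t_{ij}(k)}\|E_j\|\le\eta/2.\tag{8}$$
In that case $\|f\|_{i,k}\le\eta$, and the singular values of $D$ lie in $[1-\eta,1+\eta]$.

**Lemma 2.** Suppose that the functions $r_l$, $l\in\mathcal H$, used by sensor $i$ in step $k$ are accurate. Then the stacked slope $\Gamma$ of $(r_l)_{l\in\mathcal V_+}$ satisfies $\sigma_{\min}(\Gamma)\ge1/(2\sqrt\kappa)$. Moreover, (5) is well defined and
$$\sum_{l\ne i}2^{t_{il}(k-1)}\|W_l\|\le1/4.\tag{9}$$

*Proof.* For $l\in\mathcal H$, write $r_l=D_l\ell_l+f_l$ as in (8). Put $\bar r_l=D_l\ell_l$ for $l\in\mathcal H$, and $\bar r_l=r_l$ otherwise. The corresponding stacked slope $\bar\Gamma$ satisfies $\|\Gamma-\bar\Gamma\|\le\sqrt d\,\eta$.

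By (4), the rows of $\bar\Gamma$ belonging to $\mathcal H$ have least singular value at least $(1-\eta)/\sqrt\kappa$. The rows of $\Gamma$ outside $\mathcal H$ are orthonormal, and orthogonal to its rows in $\mathcal H$. Therefore
$$\min\{\sigma_{\min}(\Gamma),\sigma_{\min}(\bar\Gamma)\}\ge\frac{1-\eta}{\sqrt\kappa}-2\sqrt d\,\eta\ge\frac1{2\sqrt\kappa}.$$

Expand $f_i=\sum_{l\in\mathcal V_0}X_lr_l$. Put $\beta_l=2^{t_{il}(k-1)}$ and $\mu=\sum_l\beta_l\|X_l\|$. By (7), the function
$$g=f_i-\sum_{l\in\mathcal H}X_lf_l=\sum_{l\in\mathcal V_0}X_l\bar r_l$$
satisfies $\|g\|_{i,k-1}\le\nu:=\eta(1+\mu)$. We bound $\mu$ by computing the coefficients of $g$ in the basis $(\bar r_l)$ in a second way.

Split $g=\sum_{l\in\mathcal H}E_l\ell_l+g_1$, where $g_1$ collects the terms with indices outside $\mathcal H$. The first part has coefficients $E_lD_l^{-1}$, so it contributes at most $2\nu$ to $\mu$.

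All indices outside $\mathcal H$ carry the largest weight $\beta_0$, by Lemma 1. Hence $\|g_1\|_*\le\nu/\beta_0$. Write $g_1=\sum_lY_l\bar r_l$. The block row $(Y_l)_{l\in\mathcal V_+}$ is the slope of $g_1$ times $\bar\Gamma^{-1}$, so its norm is at most $2\sqrt\kappa\,\|g_1\|_*$. Evaluating at $\theta^*$ gives $|Y_0|\le(1+2\sqrt\kappa\,|\theta^*|)\|g_1\|_*$. Thus $\sum_l\|Y_l\|\le9d\kappa\|g_1\|_*$, and $g_1$ contributes at most $9d\kappa\nu$ to $\mu$.

It follows that $\mu\le11d\kappa\nu=(1+\mu)/6$, so $\mu\le1/5$. Finally,
$$D_i\ell_i=r_i-f_i=(I-X_i)r_i-\sum_{l\ne i}X_lr_l .$$
Since $\|X_i\|\le\mu$, the coefficient of $r_i$ is invertible and $W_l=-(I-X_i)^{-1}X_l$. The sum in (9) is at most $\mu/(1-\mu)\le1/4$. ∎

**Lemma 3.** Every $r_i^k$ is well defined and accurate.

*Proof.* Put $\zeta=\eta/(16d^2\kappa)$. The choice of $\gamma$ gives $3\cdot2^{-\gamma}\le\zeta/d$.

In the initialization, the errors in $H_i$ and $z_i$ have norm at most $\zeta$. By (6), the error function has $\|\cdot\|_*\le5d\sqrt\kappa\,\zeta$. Normalization at most doubles it, and $10d\sqrt\kappa\,\zeta\le\eta/2$. So $r_i^0$ is accurate.

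Now use induction on $k$. By (9), every entry of $W_l$ lies in its quantization range. Hence
$$\|\hat W_l-W_l\|\le\zeta\,2^{-t_{il}(k)}.\tag{10}$$

In case (a), neither the function nor the weights change.

In case (b), Lemma 1(2) forces $\mathcal H=\mathcal V_+$. The slope and its weights do not change, so only the first bound in (8) needs checking. Evaluating (5) at $\theta^*$ gives
$$r_i^k(\theta^*)=\hat W_0-W_0-\sum_{l\in\mathcal V_+\setminus\{i\}}W_lr_l(\theta^*).$$
By (8) and (2), $|r_l(\theta^*)|\le(\eta/2)2^{t_{il}(k)-q_i(k)}$. Since $t_{il}(k)=t_{il}(k-1)$, the bounds (9) and (10) give $2^{q_i(k)}|r_i^k(\theta^*)|\le\zeta+\eta/8\le\eta/2$.

In case (c), the function before normalization is $\Lambda\ell_i+f$, where $f=\sum_{l\ne i}(\hat W_l-W_l)r_l$. We claim that $2^{-t_{il}(k)}\|r_l\|_{i,k}\le4d\sqrt\kappa$ for every $l\ne i$.

- For $l\in\mathcal H$, the second bound in (7) gives at most $\|D_l\|+\eta\le2$.
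- For other $l$, we have $t_{il}(k)=q_i(k)$, and the first bound in (7) gives at most $\|r_l\|_*$. This equals 1 for $l=0$ and is otherwise bounded by (6).

There are at most $d$ terms, so $\|f\|_{i,k}\le4d^2\sqrt\kappa\,\zeta$. The slope before normalization is a block row containing an identity block, multiplied by $\Gamma$. Its least singular value is therefore at least $1/(2\sqrt\kappa)$. After normalization the error has norm at most $8d^2\kappa\zeta=\eta/2$. ∎

**Theorem 1 (Achievability).** Suppose that Assumption 1 holds. For every sequence of digraphs and every profile, Algorithm 1 satisfies
$$|\hat\theta_i(k)-\theta|\le2^{-p_i(k)}+|\theta_{\rm LS}-\theta|$$
for every realization of the noise. In particular, $e_i(k)\le2^{-p_i(k)}+e_0$.

The length of $m_i(k)$ exceeds $F_i(k)-F_i(k-1)$ by at most $0$, $\gamma c_i$ or $\gamma c_id$ in cases (a), (b) and (c), respectively. The first packet has $\gamma c_i(d+1)$ further bits.

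*Proof.* The matrix $W_l$ has $c_ic_l$ entries, so the lengths follow from (3).

By complementarity, $H_l\theta_{\rm LS}=H_l\theta_l^{\rm loc}$ for all $l\in\mathcal V_+$. If one of these vectors has norm greater than 3, then $|\theta_{\rm LS}-\theta|>2$ and the error bound is trivial. Otherwise $\theta^*=\theta_{\rm LS}$.

If step 3) outputs $0$ by default, then $p_i(k)=0$ and the bound holds. In the remaining case, the system in step 3) has least singular value at least $(1-\eta)/\sqrt\kappa-\sqrt d\,\eta\ge1/(2\sqrt\kappa)$. By (8), its residual at $\theta^*$ has norm at most $\sqrt d\,(\eta/2)2^{-p_i(k)}$. So $|x-\theta^*|\le2^{-p_i(k)}$. Projection onto the unit ball does not increase the distance to $\theta$. ∎

### 4.2 A hard distribution of instances

Partition the coordinates into blocks of sizes $c_i$, and write $x^{[i]}$ for block $i$ of a vector $x$. Let $M\in\mathbb R^{d\times d}$ have zero diagonal blocks. Draw its other entries, and the entries of $z\in\mathbb R^d$, independently and uniformly from $[-1/(4d),1/(4d)]$. Put
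$$\theta=(I-M)^{-1}z.$$
Then $\|M\|\le1/4$ and $|\theta|\le1/3$.

The first $c_i$ regressors of sensor $i$ are the rows in block $i$ of $\frac43\sqrt\omega\,(I-M)$. Its other regressors are zero. Assumption 1 holds because $(5/3)^2\le3$.

Let $M_i$ be block row $i$ of $M$ without its diagonal block. Call $A_i=(M_i,z^{[i]})$ the *input* of sensor $i$, and write $A_{-i}$ for the other inputs. The inputs are independent. Let $\xi$ collect the noises and the shared randomness. The record of sensor $i$ is a function of $(A_i,\xi)$.

Write $\theta^{[-i]}$ for the coordinates outside block $i$. The equations of the other sensors and of sensor $i$ read
$$\theta^{[-i]}=N\theta^{[i]}+g,\qquad \theta^{[i]}=z^{[i]}+M_i\theta^{[-i]},\tag{11}$$
where $N$ and $g$ depend only on $A_{-i}$, and $\|N\|\le1/3$. In particular,
$$0<|\det(I-M_iN)|\le2^{c_i}.\tag{12}$$

Fix any algorithm. For $i\in\mathcal V_+$, define
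$$u_i(k)=-\frac1{c_i}\,h\big(\theta^{[i]}\,\big|\,\xi,A_{-i},m_i(1),\dots,m_i(k)\big).$$
This measures how many digits the other sensors could jointly know from the first $k$ packets of $i$. It is nondecreasing in $k$. It is finite because $\theta$ is bounded, the packets take finitely many values, and, by (11) and (12), the density of $\theta^{[i]}$ given $A_{-i}$ is at most $(4d)^{c_i}$. The last fact also gives $u_i(0)\le\log(4d)\le\gamma$.

**Lemma 4.** Let $\Pi$ be the contents of a closed set of packets, and condition on $\xi$.

1. Each event $\{\Pi=\pi\}$ has the form $\{A_l\in\mathcal A_l(\pi)\text{ for all }l\}$. Thus the inputs remain independent given $\Pi$.
2. Given $A_{-i}$, the packets of $i$ in the set determine $\Pi$.
3. Suppose that those packets are $m_i(1),\dots,m_i(k)$, and let $P_i(\pi)=\mathbb P(A_i\in\mathcal A_i(\pi))$. Then $\mathbb E\log(1/P_i(\Pi))\le\mathbb EL_i(k)$.

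*Proof.* Let $\mathcal A_l(\pi)$ consist of the inputs with which $l$ produces its packets in $\pi$ when it is fed the earlier packets in $\pi$. Parts 1 and 2 follow from closedness by induction on time.

Given $A_{-i}$, a compatible value $\pi$ has probability $P_i(\pi)$. The left side in part 3 is therefore the conditional Shannon entropy of $\Pi$. Given $A_{-i}$, the length of each packet of $i$ is determined by its earlier packets. Their concatenation is thus a prefix code for $\Pi$, and its expected length bounds the entropy. ∎

The next lemma is proved in Appendix A.

**Lemma 5.** Let $X_0,\dots,X_c$ be independent copies of a random vector $X\in\mathbb R^c$ with a bounded, compactly supported density. Then
$$\mathbb E\log\big|\det[X_1-X_0,\dots,X_c-X_0]\big|\ge h(X)-c\log(2\pi).$$

### 4.3 The converse by regressor extension

The following inequality is the core of the paper.

**Lemma 6.** Fix $i\in\mathcal V_+$, $k\ge1$, a set $\mathcal S\subseteq\mathcal V_+\setminus\{i\}$, and times $s_j\in\{1,\dots,k\}$ for $j\in\mathcal S$. Then
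$$c_i\Big(u_i(k)-\gamma+\sum_{j\in\mathcal S}c_j\big[u_i(s_j)-u_j(\tau_{ij}(s_j-1))-\gamma\big]\Big)\le\mathbb EL_i(k).$$

*Proof.* We create alternative instances that sensor $i$ cannot distinguish from the true one at the times $s_j$. All their parameters satisfy the equations of sensor $i$. If the other sensors could locate each parameter accurately, then they could interpolate those equations. The number of bits sent limits how well this can be done.

*Step 1: extension.* Let $\Pi(s)$ be the contents of the packets that $i$ holds just after creating $m_i(s)$. These packets form a closed set, and $\Pi(k)$ determines every $\Pi(s_j)$.

For $j\in\mathcal S$ and $a=1,\dots,c_j$, draw a copy $A_{j,a}$ from the law of $A_j$ restricted to $\mathcal A_j(\Pi(s_j))$. Given $(\xi,\Pi(k))$, the copies are drawn independently of each other and of the true inputs.

Configuration $\alpha=(j,a)$ is obtained from the true inputs by replacing $A_j$ with $A_{j,a}$. Configuration $\alpha=0$ is the true one. Let $\theta_\alpha$ be the parameter of configuration $\alpha$, and let $\theta_\alpha^{[\mathcal S]}$ be its blocks in $\mathcal S$. There are $m=1+\sum_{j\in\mathcal S}c_j$ configurations. Define
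$$v=(\theta_\alpha^{[i]})_\alpha\in\mathbb R^{c_im},$$
and let the *extended regressor* $\Phi\in\mathbb R^{m\times m}$ have rows $(1,(\theta_\alpha^{[\mathcal S]})')$.

*Step 2: mixing.* Fix $A_{-i}$, the copies, and the columns of $M_i$ outside the blocks in $\mathcal S$. Let $M_{i\mathcal S}$ denote the remaining columns. Consider the smooth map
$$(z^{[i]},M_{i\mathcal S})\longmapsto v$$
between spaces of dimension $c_im$.

By the first equation in (11), $v$ determines every $\theta_\alpha$, and hence $\Phi$. By the second, each row of $(z^{[i]},M_{i\mathcal S})$ then solves a known linear system with matrix $\Phi$. So the map is injective where $\det\Phi\ne0$.

Differentiating (11) in configuration $\alpha$ gives
$$(I-M_iN_\alpha)\,d\theta_\alpha^{[i]}=dz^{[i]}+dM_{i\mathcal S}\,\theta_\alpha^{[\mathcal S]}.$$
By (12), the Jacobian determinant has modulus at least $2^{-c_im}|\det\Phi|^{c_i}$. Each entry of $A_i$ has density at most $2d$. Changing variables, and then averaging over the other columns of $M_i$, we obtain
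$$\mathbb E_{A_i}\big[\psi(v)\,|\det\Phi|^{c_i}\big]\le(4d)^{c_im}\tag{13}$$
for every probability density $\psi$ on $\mathbb R^{c_im}$. Here $A_i$ has its unconditioned law.

*Step 3: conditioning on the packets.* Let $\mathcal F$ be generated by $\xi$, $\Pi(k)$, $A_{-i}$ and the copies. By Lemma 4, the law of $A_i$ given $\mathcal F$ is its original law restricted to $\mathcal A_i(\Pi(k))$. Hence (13) holds conditionally on $\mathcal F$, for any $\mathcal F$-measurable choice of $\psi$, with the right side divided by $P_i(\Pi(k))$. Jensen's inequality and Lemma 4(3) give
$$\mathbb E\log\psi(v)+c_i\,\mathbb E\log|\det\Phi|\le c_im\log(4d)+\mathbb EL_i(k).\tag{14}$$

Choose $\psi$ as a product over the configurations. For $\alpha=0$, take the conditional density of $\theta^{[i]}$ given $\xi$, $A_{-i}$ and $\Pi(k)$. For $\alpha=(j,a)$, take the conditional density of $\theta_\alpha^{[i]}$ given $\xi$, $\Pi(s_j)$ and the inputs of that configuration other than $A_i$.

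Jointly with $(\xi,\Pi(s_j))$, configuration $(j,a)$ has the same law as the true configuration. By Lemma 4(2),
$$\mathbb E\log\psi(v)=c_iu_i(k)+c_i\sum_{j\in\mathcal S}c_ju_i(s_j).\tag{15}$$

*Step 4: excitation of the extended regressor.* Let $G=(I-M)^{-1}$ in the true configuration, so that $\|G-I\|\le1/3$. Let $\Delta_j$ be the $c_j\times c_j$ matrix with columns $\theta_{(j,a)}^{[j]}-\theta^{[j]}$.

Both $\theta_{(j,a)}$ and $\theta$ satisfy the equations of all sensors other than $j$. Their difference therefore lies in the span of block column $j$ of $G$, which gives
$$\theta_{(j,a)}-\theta=G_{\cdot j}\,G_{jj}^{-1}\big(\theta_{(j,a)}^{[j]}-\theta^{[j]}\big).$$
Subtract the row $\alpha=0$ of $\Phi$ from the other rows. Principal submatrices of $G$ have singular values in $[2/3,4/3]$, so
$$|\det\Phi|=|\det G_{\mathcal S\mathcal S}|\prod_{j\in\mathcal S}\frac{|\det\Delta_j|}{|\det G_{jj}|}\ge\prod_{j\in\mathcal S}2^{-c_j}|\det\Delta_j|.$$

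Given $\xi$, $A_{-j}$ and $\Pi(s_j)$, the input $A_j$ and its $c_j$ copies are independent and identically distributed. So are the corresponding values of $\theta^{[j]}$, and their density is bounded and compactly supported. By Lemma 4(2), its mean entropy is $-c_ju_j(\tau_{ij}(s_j-1))$. Lemma 5 now gives
$$\mathbb E\log|\det\Phi|\ge-\sum_{j\in\mathcal S}c_j\big[u_j(\tau_{ij}(s_j-1))+\log(4\pi)\big].\tag{16}$$

Insert (15) and (16) into (14), and use $\log(16\pi d)\le\gamma$. ∎

**Theorem 2 (Converse).** Consider the instances of Assumption 1, with any $\sigma\ge0$. For every sequence of digraphs and every algorithm, there is a profile such that, for all $i$ and $k$,
$$F_i(k)\le\mathbb EL_i(k),\qquad e_i(k)\ge2^{-p_i(k)-(k+2)\gamma}.$$
The expectation is taken under the distribution of Section 4.2.

*Proof.* Define
$$q_i(k)=\max_{0\le s\le k}\big[u_i(s)-(s+1)\gamma\big]_+.$$
This is a profile because $u_i(0)\le\gamma$.

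If $q_i(k)=0$, then $F_i(k)=0$. Otherwise $q_i(k)\le u_i(k)-\gamma$. Let $\mathcal S$ consist of the $j\in\mathcal V_+$ with $t_{ij}(k)>0$, and let $s_j$ be the first time attaining the maximum in (2). Then $q_i(s_j)>q_i(s_j-1)$ by Lemma 1(1), so $q_i(s_j)=u_i(s_j)-(s_j+1)\gamma$. Put $\tau=\tau_{ij}(s_j-1)\le s_j-1$. Since $q_j(\tau)\ge u_j(\tau)-s_j\gamma$, we get
$$t_{ij}(k)\le u_i(s_j)-u_j(\tau)-\gamma .$$
Lemma 6 now gives $F_i(k)\le\mathbb EL_i(k)$.

For the error bound, let $j\in\mathcal V_+\setminus\{i\}$ and $\tau=\tau_{ij}(k)$. By Lemma 4(2), $\hat\theta_i(k)$ is a function of $\xi$, $A_{-j}$ and $m_j(1),\dots,m_j(\tau)$. The Gaussian law maximizes entropy for a given second moment, so
$$e_i(k)^2\ge\mathbb E\big|\hat\theta_i^{[j]}(k)-\theta^{[j]}\big|^2\ge\frac{c_j}{2\pi e}\,2^{-2u_j(\tau)}\ge2^{-2q_j(\tau)-2(k+2)\gamma}.$$
Take the $j$ that attains the minimum in (3). If no such $j$ exists, the bound is trivial. ∎

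The two bounds combine into our main result.

**Theorem 3 (Exact high-resolution region).** Fix the ranks, $\kappa$ and the digraphs $\mathcal G(1),\dots,\mathcal G(K)$, and consider the instances of Assumption 1. Fix finite numbers $\rho_i(k),\lambda_i(k)\ge0$. Let $b\to\infty$, with noise level $e_0\le2^{-b\max\lambda_i(k)}$. The following are equivalent.

1. There are algorithms with $L_i(k)\le b\rho_i(k)+o(b)$ and $e_i(k)\le2^{-b\lambda_i(k)+o(b)}$ for all $i,k$.
2. There is a profile with $F_i(k)\le\rho_i(k)$ and $p_i(k)\ge\lambda_i(k)$ for all $i,k$.

When they hold, Algorithm 1 satisfies statement 1 with $O(1)$ in place of $o(b)$.

*Proof.* Both $F$ and $p$ are continuous and positively homogeneous in $q$. Given statement 2, apply Theorem 1 to the profile $bq$. Given statement 1, divide the profiles of Theorem 2 by $b$. They are bounded because $F_i(k)\ge c_iq_i(k)$, and any limit point satisfies statement 2. ∎

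**Remark 2.** Statement 2 is a linear feasibility problem in $O(n^2K)$ variables. It also shows that accuracy itself obeys a combine-then-adapt inequality:
$$q_i(k)\le\frac{\sum_{j\in\mathcal V_+\setminus\{i\}}c_j\,q_j(\tau_{ij}(k-1))}{d-c_i+1}+\frac{\rho_i(k)}{c_i(d-c_i+1)}.$$
The first term combines the digits received from the other sensors. The second is the gain from all bits that sensor $i$ has sent so far.

### 4.4 Closed-form trade-offs

Let $C^*(b)$ be the least worst-case value of $\sum_iL_i(K)$ over algorithms with $e_i(K)\le2^{-b}$ for all $i$. Put
$$\Psi_R=d+\frac{d^2-\sum_ic_i^2}{R}.$$

**Corollary 1 (Total bits).** Suppose that Assumption 1 holds and $e_0\le2^{-b-1}$, with $b\ge0$. For $K=R$ steps of the complete digraph,
$$\Psi_R\big(b-(R+2)\gamma\big)\le C^*(b)\le\Psi_R\,(b+1)+\gamma d(2d+R).$$

*Proof.* For the upper bound, take $q_i(k)=k(b+1)/R$. Then $t_{ij}(k)=(b+1)/R$ for distinct $i,j\in\mathcal V_+$ and all $k\ge1$. Every step after the first is in case (b), and Theorem 1 applies.

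For the lower bound, the profile of Theorem 2 has $q_j(R)\ge b':=b-(R+2)\gamma$ for all $j\in\mathcal V_+$. By (2),
$$q_i(k)+q_j(k)-q_i(k-1)-q_j(k-1)\le t_{ij}(R)+t_{ji}(R).$$
Summing over $k$ gives $t_{ij}(R)+t_{ji}(R)\ge2b'/R$. Hence $\sum_iF_i(R)\ge\Psi_Rb'$. ∎

**Remark 3.** Suppose, as in Yan and Ishii (2023), that the union of any $P$ consecutive digraphs is strongly connected. Then a packet reaches all sensors within $(n-1)P$ steps. So the upper bound of Corollary 1 holds for $K=R(n-1)P$, with no further knowledge of the digraphs.

The coefficient $\Psi_R$ is attained in this class. Take a bidirectional path whose edges are present at multiples of $P$, with only the two end sensors excited. Between the ends, $\tau_{ij}(s-1)=s-(n-1)P$ whenever $s$ is a positive multiple of $(n-1)P$. The same summation gives $C^*(b)\ge\Psi_R(b-(K+2)\gamma)$.

Next we limit the length of each packet. Consider a fixed strongly connected digraph in which every sensor has the same list $\delta_1,\dots,\delta_{n-1}$ of distances from the others. Complete digraphs and directed rings are examples. Let all ranks equal $c=d/n$. Define $Q(k)=0$ for $k\le0$, and
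$$(d-c+1)\,Q(k)=k+c\sum_{l=1}^{n-1}Q(k-\delta_l),\qquad k\ge1.\tag{17}$$

**Corollary 2 (Fixed data rate).** In this setting, under Assumption 1, let packets have at most $B\ge3cd\gamma$ bits. Put $k'=k+1-\max_l\delta_l$. Every algorithm has
$$e_i(k)\ge2^{-(B/c)Q(k')-(k+2)\gamma},$$
and Algorithm 1 achieves, simultaneously for all $k$,
$$e_i(k)\le2^{-(B/c-3d\gamma)Q(k')}+e_0 .$$
Moreover, $k-Q(k)\to c\sum_l\delta_l$ as $k\to\infty$. On the complete digraph, with $\bar d=d-c$,
$$Q(k)=k-\bar d+\bar d\Big(\frac{\bar d}{\bar d+1}\Big)^k.\tag{18}$$

*Proof.* If the distance from $j$ to $i$ is $\delta$, then $\tau_{ij}(k)=[k+1-\delta]_+$. The inequality of Remark 2 and induction show that a profile with $F_i(k)\le kB$ satisfies $q_i(k)\le(B/c)Q(k)$. Theorem 2 gives the lower bound.

The increments $x(k)=Q(k)-Q(k-1)$ satisfy $(d-c+1)x(k)=1+c\sum_lx(k-\delta_l)$ for $k\ge1$. By induction they are nondecreasing and lie in $[0,1]$. Their limit must then be 1. Hence, for the profile $q_i=(B/c-3d\gamma)Q$, each maximum in (2) is attained at $s=k$. By (17), $F_i(k)=k(B-3cd\gamma)$, and Theorem 1 gives the upper bound.

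Finally, (17) says that $k-Q(k)=c\sum_l(Q(k)-Q(k-\delta_l))$, which gives the limit. Formula (18) follows by substitution. ∎

If all regressors were public, then on the complete digraph the sensors could deliver about $kB/c$ digits in $k$ steps. With private regressors, $Q(k)$ replaces $k$ in the limit $B\to\infty$. For $k\ll\bar d$, formula (18) gives $Q(k)\approx k(k+1)/(2(\bar d+1))$. The optimal number of digits therefore first grows quadratically in time. It later follows the public-regressor line with a delay of $d-c$ steps.

### 4.5 Extension to overlapping excitation

Complementarity can be dropped at the price of one step.

**Corollary 3.** Let $n$ divide $d$, let $T\ge d/n$, and consider all instances satisfying parts 1 and 2 of Assumption 1, with arbitrary ranks. Use $R\ge2$ steps of the complete digraph. If $2d\sqrt n\,e_0\le2^{-b-1}$, then as $b\to\infty$,
$$\Big(d+\frac{n-1}{n}\cdot\frac{d^2}{R}\Big)b-O(1)\le C^*(b)\le\Big(d+\frac{n-1}{n}\cdot\frac{d^2}{R-1}\Big)b+O(1).$$

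*Proof.* The lower bound is Corollary 1 with $c_i=d/n$.

For the upper bound, stack the matrices $Z_i=(S_i/(\kappa\omega))^{1/2}$ into $Z\in\mathbb R^{nd\times d}$. Then $\sigma_{\min}(Z)\ge1/\sqrt\kappa$. In the first step, the sensors broadcast an approximation $\hat Z$ with $\|\hat Z-Z\|\le1/(4d\sqrt{n\kappa})$. The number of bits does not depend on $b$.

All sensors select the same set $\mathcal I$ of $d$ rows maximizing $|\det\hat Z_{\mathcal I}|$. By Cramer's rule, the entries of $\hat Z\hat Z_{\mathcal I}^{-1}$ have modulus at most 1. Thus $\sigma_{\min}(\hat Z_{\mathcal I})\ge\sigma_{\min}(\hat Z)/(d\sqrt n)$, and so $\sigma_{\min}(Z_{\mathcal I})\ge1/(2d\sqrt{n\kappa})$.

Let $H_i$ be an orthonormal basis of the selected rows of $Z_i$, and let $c_i$ be their number. Since $\|Z_i\|\le1$, (4) holds with $4nd^2\kappa$ in place of $\kappa$. Let $\theta_{\mathcal I}$ solve $H_ix=H_i\theta_i^{\rm loc}$ for all $i$. Each vector $Z_i(\theta_i^{\rm loc}-\theta)$ is centered, with covariance at most $\sigma^2I/(\kappa\omega)$. Hence $\mathbb E|\theta_{\mathcal I}-\theta|^2\le4nd^2e_0^2$.

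The proof of Theorem 1 applies with $\theta_{\mathcal I}$ in place of $\theta_{\rm LS}$. Use the profile of Corollary 1 in the remaining $R-1$ steps, and note that $\sum_ic_i^2\ge d^2/n$. ∎

## 5 Numerical Examples

The values below are evaluations of the proved formulas as $b\to\infty$, with the noise below the target accuracy.

### 5.1 Packets the size of one estimate

An estimate with $b$ digits per coordinate occupies $B=db$ bits. On the complete digraph, Corollary 2 shows that reaching $b$ digits requires $nQ(k)\ge1$, and that $nQ(k)>1$ suffices. For fixed $n$ and large $d$, the threshold is asymptotic to $\sqrt{2(n-1)d}/n$.

For two sensors of rank 50 and $d=100$, we obtain the following values.

| Step $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $2Q(k)$ | 0.039 | 0.117 | 0.232 | 0.385 | 0.573 | 0.797 | 1.056 |

Thus seven steps suffice, and no algorithm succeeds in six. Sending the $50\times51$ coefficients of each sensor's equations at the target accuracy would take 26 steps. A fully excited sensor would need about one packet.

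### 5.2 A time-varying digraph

Let the sensors broadcast one at a time in cyclic order, for $R$ cycles. Each digraph is then an out-star.

For $i<j$, following (2) back through their alternating turns gives $q_j(\text{last turn})\le R(t_{ij}(K)+t_{ji}(K))$. Equality holds for the profile that equals $rb/R$ from a sensor's $r$-th turn until its next one. By Theorems 1 and 2, the optimal number of bits per digit is
$$d+\frac{d^2-\sum_ic_i^2}{2R}.$$
Taking turns therefore halves the cooperation term for the same number of transmissions. For four sensors of rank 3, the optimal bits per digit are as follows.

| Transmissions per sensor | 1 | 2 | 3 | 6 |
|---|---|---|---|---|
| Simultaneous | 120 | 66 | 48 | 30 |
| Taking turns | 66 | 39 | 30 | 21 |

A single fully excited sensor would need 12.

## 6 Conclusion

For complementary sensors with free forwarding, we have determined the high-resolution trade-off between cumulative bits and accuracy on every known sequence of digraphs. A refinement algorithm attains it, and an extended regressor built from resampled instances proves optimality. The result quantifies the cost of cooperation that is absent when one sensor is fully excited.

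Our additive gaps are not optimized, and they dominate at low resolution. The exact region remains open for overlapping subspaces and for general networks in which forwarding is charged.

## Appendix A: Proof of Lemma 5

We use the one-dimensional logarithmic Hardy–Littlewood–Sobolev inequality (Carlen and Loss, 1992; Beckner, 1993). It states that if $Y$ and $\tilde Y$ are independent with the same bounded, compactly supported density on $\mathbb R$, then
$$\mathbb E\log|Y-\tilde Y|\ge h(Y)-\log(2\pi).$$

Let $Y$ and $Z$ be independent, with possibly different densities $f$ and $g$ of this kind. The identity $\ln|x|=\frac12\int_0^\infty(e^{-t}-e^{-tx^2})\,dt/t$ and the positive definiteness of Gaussian kernels give
$$\iint\log|x-y|\,(f-g)(x)\,(f-g)(y)\,dx\,dy\le0.$$
Expanding this and applying the cited inequality to $f$ and to $g$, we obtain
$$\mathbb E\log|Y-Z|\ge\tfrac12\big(h(Y)+h(Z)\big)-\log(2\pi).\tag{A.1}$$

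Write $X_a^1,\dots,X_a^c$ for the coordinates of $X_a$. For $0\le m\le c$, let $J_m$ be the determinant with rows $(1,X_a^1,\dots,X_a^m)$, $a=0,\dots,m$. Then $J_0=1$, and $|J_c|$ is the modulus in the lemma.

Expanding along the last column gives $J_m=\sum_{a=0}^mC_aX_a^m$. The cofactors $C_a$ depend only on the first $m-1$ coordinates. They are almost surely nonzero, and each $|C_a|$ has the law of $|J_{m-1}|$.

Condition on the first $m-1$ coordinates of all samples and on $X_a^m$ for $a\ge2$. Almost surely, $X_0^m$ and $X_1^m$ are then independent with bounded, compactly supported densities. Apply (A.1) to $Y=C_0X_0^m$ and $Z=-\sum_{a\ge1}C_aX_a^m$, and take expectations. This gives
$$\mathbb E\log|J_m|\ge\mathbb E\log|J_{m-1}|+h(X^m\mid X^1,\dots,X^{m-1})-\log(2\pi).$$
All terms are finite by boundedness and induction. Summing over $m$ and using the chain rule for entropy proves the lemma. ∎

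## References

Aranovskiy, S., Bobtsov, A., Ortega, R. and Pyrkin, A. (2017). Performance enhancement of parameter estimators via dynamic regressor extension and mixing. *IEEE Trans. Automatic Control* 62(7).

Arjevani, Y. and Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. *Advances in Neural Information Processing Systems* 28.

Beckner, W. (1993). Sharp Sobolev inequalities on the sphere and the Moser–Trudinger inequality. *Annals of Mathematics* 138.

Carlen, E. and Loss, M. (1992). Competing symmetries, the logarithmic HLS inequality and Onofri's inequality on $S^n$. *Geometric and Functional Analysis* 2.

Chen, W., Wen, C., Hua, S. and Sun, C. (2014). Distributed cooperative adaptive identification and control for a group of continuous-time systems with a cooperative PE condition via consensus. *IEEE Trans. Automatic Control* 59(1).

Drury, S. W. (1984). Generalizations of Riesz potentials and $L^p$ estimates for certain $k$-plane transforms. *Illinois Journal of Mathematics* 28.

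Ghadiri, M., Lee, Y. T., Padmanabhan, S., Swartworth, W., Woodruff, D. and Ye, G. (2024). Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146.

Kaspi, A. H. (1985). Two-way source coding with a fidelity criterion. *IEEE Trans. Information Theory* 31(6).

Kushilevitz, E. and Nisan, N. (1997). *Communication Complexity*. Cambridge University Press.

Lei, J., Yi, P., Shi, G. and Anderson, B. D. O. (2018). Data rates for network linear equations. arXiv:1808.03203.

Luo, Z.-Q. and Tsitsiklis, J. N. (1993). On the communication complexity of distributed algebraic computation. *Journal of the ACM* 40(5).

Ma, N. and Ishwar, P. (2011). Some results on distributed source coding for interactive function computation. *IEEE Trans. Information Theory* 57(9).

Mattern, F. (1989). Virtual time and global states of distributed systems. In *Parallel and Distributed Algorithms*. North-Holland.

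OpenAI (2026). Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math.

Sharan, V., Sidford, A. and Valiant, G. (2019). Memory-sample tradeoffs for linear regression with small error. *Proc. ACM Symposium on Theory of Computing*.

Tsitsiklis, J. N. and Luo, Z.-Q. (1987). Communication complexity of convex optimization. *Journal of Complexity* 3.

Vempala, S. S., Wang, R. and Woodruff, D. P. (2020). The communication complexity of optimization. *Proc. ACM–SIAM Symposium on Discrete Algorithms*.

Wilkinson, J. H. (1963). *Rounding Errors in Algebraic Processes*. Prentice-Hall.

Xie, S. and Guo, L. (2018). Analysis of distributed adaptive filters based on diffusion strategies over sensor networks. *IEEE Trans. Automatic Control* 63(11).

Xie, S., Zhang, Y. and Guo, L. (2021). Convergence of a distributed least squares. *IEEE Trans. Automatic Control* 66(10).

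Yan, J. and Ishii, H. (2023). Distributed parameter estimation with Gaussian observation noises in time-varying digraphs. arXiv:2311.03911.
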